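# Condensation and mutual information on locally tree-like graphs: the random regular graph is extremal

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cavity method derives its predictions for random regular factor graphs from a fixed point problem that involves nothing but the infinite tree. We prove that the outcome bounds every graph with this local structure. Place i.i.d. spins from a finite set on the variables of a $(d,k)$-regular factor graph, and observe each constraint through a finite channel that is symmetric in its $k$ inputs. Among all locally tree-like sequences of graphs, the random graph has asymptotically the largest mutual information. For strictly positive channels the limit is the extremal Bethe value over the distributional fixed points of Belief Propagation. No convexity or uniqueness assumption is needed. Consequently, for all $d,k\ge2$, NAE-SAT and XORSAT with independent random signs on any locally tree-like regular hypergraph have a phase transition no later than the condensation point of the random hypergraph, whenever that point is finite.

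## 1. Introduction

### 1.1. Background and motivation

Many random constraint satisfaction problems are predicted to undergo a *condensation phase transition* [KMRSZ]. Bapst and Coja-Oghlan [BC] located this transition in random regular $k$-SAT for large $k$. Their answer has two ingredients: a distributional fixed point of Belief Propagation on a tree, and the Bethe free energy of that fixed point. Formulas of the same shape were later proved for all models that satisfy certain symmetry and convexity conditions [CKPZ, CHLMPP].

Such a formula does not mention the random graph. In a regular model it depends only on a deterministic tree, and every regular graph of large girth looks locally like this tree. So what does the formula say about these other graphs? Could an algebraic construction, a lift or a spatially coupled chain postpone condensation? In the language of inference, could it transmit more information than the random graph?

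The usual tools do not decide this. Interpolation arguments add constraints at random positions, and they need convexity to control the error. Correlation decay works on any graph, but it fails when several fixed points compete.

We show that for independently drawn constraints the answer is no. *Every* fixed point yields a bound on *every* locally tree-like graph, and the random graph attains the best of these bounds. In particular, the convexity condition can be dropped for the random graph itself.

### 1.2. Results

Fix $d,k\ge2$, a finite set $\Omega$ and a strictly positive distribution $p$ on $\Omega$. Write $\langle\,\cdot\,\rangle$ for the average with respect to $p$ or $p^{\otimes k}$, and let $\Lambda(x)=x\ln x$.

A *$(d,k)$-graph* is a bipartite multigraph with $n$ variables of degree $d$ and $dn/k$ constraints of degree $k$. A sequence $(G_n)$ is *locally tree-like* if for each $r$ all but $o(n)$ vertices have an acyclic depth-$r$ neighbourhood. Let $\mathbf G_n$ be the random $(d,k)$-graph from the configuration model.

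A *weight distribution* is a finitely supported law $P$ of a function $\psi:\Omega^k\to[0,\infty)$. We require that $P$ be invariant under permutations of the coordinates and that $\mathbb E\psi(x)=1$ for all $x$. Call $P$ *soft* if all its functions are strictly positive.

In the *null model* on $G$ the constraints carry independent samples $\psi_a$ from $P$. In the *planted model* we draw $\sigma$ from $p^{\otimes n}$, and then each constraint independently receives $\psi$ with probability $P(\psi)\psi(\sigma_{\partial a})$. Every finite channel that is symmetric in its inputs, up to a relabelling of the outputs, can be written in this form. The likelihood ratio of the two models is the partition function
$$Z_G=\sum_{\sigma}\prod_vp(\sigma_v)\prod_a\psi_a(\sigma_{\partial a}).$$
Their relative entropy is $K(G)=\mathbb E_{\rm null}\Lambda(Z_G)$. On locally tree-like graphs the mutual information between $\sigma$ and $(\psi_a)_a$ in the planted model is
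$$I(G_n)=\frac{dn}{k}\,\mathbb E\langle\Lambda(\psi)\rangle-K(G_n)+o(n).$$

**Theorem 1.1.** *For every weight distribution $P$, the sequence $K(\mathbf G_n)/n$ converges in probability to a number $K^\star$, and every locally tree-like sequence of $(d,k)$-graphs satisfies $\liminf K(G_n)/n\ge K^\star$. Equivalently,*
$$\limsup_{n\to\infty}\frac{I(G_n)}n\le\lim_{n\to\infty}\frac{\mathbb E\,I(\mathbf G_n)}n.$$

To identify $K^\star$, let $\mathcal L$ be the set of functions $\nu:\Omega\to[0,\infty)$ with $\langle\nu\rangle=1$. For a random positive function $f$ with $\mathbb E\langle f\rangle=1$, let $\mathcal N(f)$ be the law of $f/\langle f\rangle$ after reweighting by $\langle f\rangle$. Suppose that $P$ is soft. Given a distribution $\pi$ on $\mathcal L$, draw $\psi$ from $P$ and $\nu_1,\nu_2,\dots$ from $\pi$ independently, and set
$$f(x)=\sum_{x_2,\dots,x_k}\psi(x,x_2,\dots,x_k)\prod_{j=2}^kp(x_j)\nu_j(x_j),\qquad \hat{\mathcal F}\pi=\mathcal N(f).\tag{1.1}$$
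With further independent samples $\hat\nu_1,\hat\nu_2,\dots$ from $\hat\pi=\hat{\mathcal F}\pi$, let $\mathcal F\hat\pi=\mathcal N(\hat\nu_1\cdots\hat\nu_{d-1})$ and $\mathcal G=\mathcal F\circ\hat{\mathcal F}$. Finally, let
$$z_1=\langle\hat\nu_1\cdots\hat\nu_d\rangle,\qquad z_2=\langle\psi\cdot\nu_1\otimes\dots\otimes\nu_k\rangle,\qquad z_3=\langle\nu_1\hat\nu_1\rangle,$$
$$\mathcal B(\pi)=\mathbb E\Lambda(z_1)+\frac dk\,\mathbb E\Lambda(z_2)-d\,\mathbb E\Lambda(z_3).\tag{1.2}$$

**Theorem 1.2.** *If $P$ is soft, then $K^\star=\max\{\mathcal B(\pi):\mathcal G\pi=\pi\}$.*

Now put NAE-$k$-SAT or $k$-XORSAT clauses with independent uniform signs on the constraints of $G$. A fixed assignment violates a clause with probability $\upsilon=2^{1-k}$ or $\upsilon=1/2$, respectively. Let $E_G(\sigma)$ count the violated clauses, and let
$$\phi_G(\beta)=\frac1n\,\mathbb E\ln\sum_\sigma e^{-\beta E_G(\sigma)},\qquad F(\beta)=\ln2+\frac dk\ln\big(1-(1-e^{-\beta})\upsilon\big).$$
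Normalised to mean one, the clause weights form a soft weight distribution, with $p$ uniform. Define $\beta_{\rm cond}(d,k)=\inf\{\beta>0:K^\star(\beta)>0\}$.

**Corollary 1.3.** *For either model and all $d,k\ge2$ the following holds.*

1. *If $\beta<\beta_{\rm cond}$, then $\phi_{\mathbf G_n}(\beta)\to F(\beta)$ in probability.*
2. *If $\beta>\beta_{\rm cond}$, then $\limsup\phi_{G_n}(\beta)<F(\beta)$ for every locally tree-like sequence $(G_n)$.*
3. *If $\beta_{\rm cond}<\infty$ and $(G_n)$ is locally tree-like, then every subsequential limit of $\phi_{G_n}$ fails to be analytic at some point of $(0,\beta_{\rm cond}]$.*

A $(d,k)$-graph also defines a binary parity check code. Its *equivocation* is the conditional entropy of a uniformly random codeword given the received word.

**Corollary 1.4.** *On the binary symmetric channel, at every noise level, the code of $\mathbf G_n$ has asymptotically the least equivocation per bit among all locally tree-like $(d,k)$-regular codes.*

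The independence of the weight functions is essential to our proof. In the model of [BC] the signs are conditioned to balance at each variable, so that particular model is not covered. We also make no claim about graphs with many short cycles, or about when the inequality in Theorem 1.1 is strict.

### 1.3. Outline and related work

The closest results concern random graphs. Coja-Oghlan, Krzakala, Perkins and Zdeborová [CKPZ] computed the mutual information under a convexity condition called POS. This was extended to given degrees in [CHLMPP]; see also [PP]. For the non-convex sparse block model, Dominguez and Mourrat [DM] obtained a one-sided bound and represented the limit as a critical value. Yu and Polyanskiy [YP] treated the binary case by proving uniqueness of the relevant fixed point. Dense Gaussian models are understood without convexity [CMX]. The recent work on the Mézard–Parisi formula [Pa] and on condensation in random $k$-SAT [CC] also deals with random graphs. To our knowledge Theorem 1.2 is new in the stated generality.

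On arbitrary locally tree-like graphs the Bethe formula is known under correlation decay [DMS]. The area theorem of coding theory [MMRU] gives one-sided bounds from an extreme fixed point. For linear constraints with erasures, a precedent for Theorem 1.1 is that the rank of a matrix is at most its matching number, which is a local quantity [BLS]. The main difficulty here is to reach the fixed points *between* the two extremes, for general noise.

We borrow several ideas. The path along which we dismantle the graph is that of the interpolation method [FL], and the entropy bookkeeping follows the invariance proof for sofic entropy [Bo]. Lemma 3.1 is a version of the monotonicity of the potential in [KYMP], and Section 4.1 is an endogeny argument in the sense of [AB]. The sampler in Section 5 is related to Belief Propagation guided decimation [MRS] and to stochastic localisation [EMS, NSZ]. Its analysis uses robust non-reconstruction, a notion from [JM]. Section 6.1 is an Aizenman–Sims–Starr argument [ASS] with pinning and cavities, as in [CKPZ, CP].

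### 1.4. Notation and preliminaries

*Experiments.* An *experiment* is a law $Q$ of a function $g\ge0$ of some spins with $\mathbb Eg\equiv1$. To perform it is to draw $g$ from $g(\sigma)Q(dg)$, independently of other observations given $\sigma$. We call $Q$ the null law of $g$. The posterior is proportional to the prior times the observed functions.

If $p\nu$ is the posterior of a spin given some $\sigma$-algebra, then the law $\pi$ of $\nu$ is an experiment, and $\nu$ is distributed as its outcome. Write $\pi\preceq\pi'$ if $\pi,\pi'$ arise in this way from nested $\sigma$-algebras. This is the convex order. With $q(\pi)=\int\langle\nu^2\rangle d\pi$ we then have
$$q(\pi')-q(\pi)=\mathbb E\langle(\nu'-\nu)^2\rangle.\tag{1.3}$$
Monotone sequences converge. The operators $\hat{\mathcal F},\mathcal F$ compute laws of posteriors on a tree. Hence they preserve $\preceq$, and they are weakly continuous.

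*Graphs.* The distance of two constraints is half their graph distance. Let $\Delta=(d-1)(k-1)$ and $\Gamma=dk$, so that at most $\Gamma^r$ constraints have distance $r$ from a given one. Let $\mathbb T$ be the infinite $(d,k)$-tree. The *branch* behind a directed edge $v\to a$ is the component of $v$ after deleting that edge.

A *region* $A$ is a finite connected set of constraints together with their variables. Its *boundary* consists of those variables that also occur in a constraint outside $A$. The region of all constraints within distance $r$ of $a$ is $B_r(a)$.

Random labellings of $G_n$ by points of a compact space *converge locally* if the labelled neighbourhood of a uniformly random constraint converges in distribution. Limits are invariant labellings of $\mathbb T$, and they always exist along subsequences.

*Beliefs.* A *belief system* consists of positive distributions $b_a$ on $\Omega^{\partial a}$ whose marginals $b_v$ agree at each variable. On an acyclic region it defines the Markov law $b_A=\prod_ab_a\prod_vb_v^{1-\deg_A(v)}$.

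*Contraction.* For a positive matrix $M$ let
$$\kappa(M)=\tanh\Big(\frac14\max\ln\frac{M_{xy}M_{x'y'}}{M_{xy'}M_{x'y}}\Big).$$
Birkhoff [Bi] proved that $\kappa(M)$ is the Lipschitz constant of $M$ in Hilbert's projective metric. On functions that are bounded above and below and suitably normalised, this metric is comparable to the maximum norm $\|\cdot\|$.

For a Markov law on a tree let $\kappa(u,v)$ be the coefficient of the joint law of $\sigma_u,\sigma_v$. It is submultiplicative along paths, and it does not change if the law is reweighted by functions of $\sigma_u$ or of $\sigma_v$. If the beliefs are bounded below, then it decays exponentially with the distance, and $\kappa(u,v)\le C\|\mathrm{Cov}(\sigma_u,\sigma_v)\|$. Here Cov is the covariance matrix of the indicators.

The letters $c,C$ denote positive constants. They may depend on the model and on the fixed point under consideration, but not on the parameters $s,\delta,\eta,\ell,N,R,n$ introduced below.

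## 2. Outline

*We assume that $P$ is soft unless stated otherwise.*

### 2.1. Stable fixed points suffice

The upper bound for the random graph is proved in Section 6.

**Proposition 2.1.** *We have $\limsup\mathbb EK(\mathbf G_n)/n\le\max\{\mathcal B(\pi):\mathcal G\pi=\pi\}$.*

For the lower bound we add a little side information. An *$\eta$-hint* is the experiment
$$h_{\eta,y}(x)=1-\eta+\eta\,\mathbf 1\{x=y\}/p(y),\qquad y\sim p.$$
For $t\in(0,1)$ give each variable a $\frac12$-hint with probability $t$, and the constant function $1$ otherwise. Let $K_t(G)$ be the relative entropy of all observations with respect to their null law. The chain rule and convexity give
$$K(G)\le K_t(G)\le K(G)+Ctn.\tag{2.1}$$
Define $\mathcal F_t,\mathcal G_t,\mathcal B_t$ by inserting this extra function into the products $\hat\nu_1\cdots\hat\nu_{d-1}$ and $\hat\nu_1\cdots\hat\nu_d$.

Let $\pi$ be a fixed point of $\mathcal G_t$. Cut off a branch at its $\Delta^r$ variables of depth $r$. Run the planted model on it, performing only the experiment $\pi$ at these leaves. With $o$ the root and $\kappa$ referring to the posterior, put
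$$\chi_r=\sum_{u\text{ leaf}}\mathbb E\,\kappa(o,u)^2.$$
Call $\pi$ *stable* if $\chi_r\to0$.

**Proposition 2.2.** *Let $\mathcal G\pi_0=\pi_0$. For almost every $t$ the operator $\mathcal G_t$ has a stable fixed point $\pi$ with $\mathcal B_t(\pi)\ge\mathcal B(\pi_0)$.*

**Proposition 2.3.** *If $\pi$ is a stable fixed point of $\mathcal G_t$ and $(G_n)$ is locally tree-like, then $\liminf K_t(G_n)/n\ge\mathcal B_t(\pi)$.*

*Proof of Theorems 1.1 and 1.2.* The set of fixed points is compact. It is non-empty because the iterates of the trivial experiment increase. Propositions 2.2 and 2.3 and (2.1) show that $\liminf K(G_n)/n\ge\max\mathcal B$ on every locally tree-like sequence. Since $\mathbf G_n$ is locally tree-like in probability, this lower bound and Proposition 2.1 give convergence in probability.

If $P$ is not soft, replace each $\psi$ by $(1-\varepsilon)\psi+\varepsilon$. In the planted model this resamples each observation from $P$ with probability $\varepsilon$. Now $K(G)=-H((\psi_a)_a)-\sum_a\mathbb E\ln P(\psi_a)$, with both terms taken in the planted model. By Fano's inequality $K(G)/n$ therefore changes by $o_\varepsilon(1)$, uniformly in $G$. Theorem 1.1 follows on letting $\varepsilon\to0$. ∎

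### 2.2. Dismantling the graph

*In the rest of this section and in Sections 4 and 5 we fix $t$ and a stable fixed point $\pi$ of $\mathcal G_t$, and we put $\hat\pi=\hat{\mathcal F}\pi$.*

A *surrogate* for a constraint is the experiment $U=\hat\nu_1\otimes\dots\otimes\hat\nu_k$ with null law $\hat\pi^{\otimes k}$. It sends messages of the same law as a true constraint, but it does not couple its variables.

Let $1/\delta$ be a large integer. Give the constraints independent uniform *marks* in $\{\delta,2\delta,\dots,1\}$. At *stage* $s\in\{0,\delta,\dots,1\}$ the constraints of mark at most $s$ carry their weight function, and all others carry a surrogate. Let $X^s$ be the resulting planted data on $\mathbb T$, including marks and hints. The law $\pi$ is a fixed point at every stage.

For $s>0$ let $X^+=(X^s,U)$, where $U$ consists of surrogates on the constraints of mark $s$. Deleting the weight functions of mark $s$ from $X^+$ gives $X^{s-\delta}$.

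If variable $v$ carries $h_v$ and constraint $a$ carries $g_a$, the Belief Propagation equations for messages in $\mathcal L$ read
$$\mu_{v\to a}(x)\propto h_v(x)\prod_{a'\in\partial v\setminus a}\ \sum_{\sigma_{\partial a'}:\,\sigma_v=x}g_{a'}(\sigma_{\partial a'})\prod_{w\in\partial a'\setminus v}p(\sigma_w)\mu_{w\to a'}(\sigma_w).\tag{2.2}$$
A solution defines a belief system $b_a\propto g_a\prod_v p\mu_{v\to a}$. All functions that we observe are uniformly bounded above and below. Hence all messages lie in a fixed compact set $\mathcal L^\circ$ of positive functions, and all these beliefs are at least some $c_0>0$.

**Proposition 2.4.** *At each stage there is a solution $\mu^s$ of (2.2) on $\mathbb T$ with the following properties.*

1. *The message $\mu^s_{v\to a}$ depends only on the randomness in its branch, and it is distributed as the outcome of the experiment $\pi$ on $\sigma_v$. Given $(X^s,\mu^s)$, the spins follow the Markov law defined by $\mu^s$.*
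2. *The planted data on any locally tree-like sequence can be equipped with messages so as to converge locally to $(X^1,\mu^1)$.*
3. *If $\delta$ is small, then each of $\mu^s,\mu^{s-\delta}$ is an $L^2$-limit of continuous local functions of the other one and of $X^+$.*

A *model of stage $s$* is a locally tree-like sequence of graphs with random labels $(X_n,M_n)$ that converge locally to $(X^s,\mu^s)$, where the messages $M_n$ lie in $\mathcal L^\circ$. A model need not come from any assignment $\sigma$.

This freedom is the key to the proof. On an unfavourable graph the data may reveal much more about the planted assignment than the messages do. Surrogates generated from that assignment would then have too little entropy. We therefore forget the assignment and manufacture the surrogates from the messages alone.

Write $D(\cdot)$ and $D(\cdot\mid\cdot)$ for relative entropies with respect to null laws. Let $\mathbb E^*$ refer to a single constraint with independent spins, on which we observe a weight function $\psi$, a surrogate $U$ and outcomes $\nu_1,\dots,\nu_k$ of $\pi$. Put $z(g)=\langle g\cdot\nu_1\otimes\dots\otimes\nu_k\rangle$.

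**Proposition 2.5.** *Let $\delta$ be small and $s>0$. Along a subsequence, every model $(X_n,M_n)$ of stage $s$ can be extended by labels $U_n$ such that $(X_n,U_n,M_n)$ converges locally to $(X^s,U,\mu^s)$ and, uniformly in $s$,*
$$\limsup\frac1nD(U_n\mid X_n,M_n)\le\frac{\delta d}k\,\mathbb E^*\ln\frac{z(\psi U)}{z(\psi)}+o(\delta).$$

### 2.3. Proof of Proposition 2.3

A *quantiser* $[\,\cdot\,]$ rounds messages to representatives of the cells of a finite partition of $\mathcal L^\circ$ whose boundaries are $\pi$-null. Arbitrarily fine quantisers exist. Define
$$D(X_n,[M_n])=D(X_n)-H([M_n]\mid X_n).$$
This is the relative entropy with respect to the product of the null law and counting measure, so it obeys the chain rule. Let $\mathsf c(s)$ be the infimum of $\liminf D(X_n,[M_n])/n$ over all models of stage $s$ and all quantisers. By Proposition 2.4(2),
$$\liminf K_t(G_n)/n\ge\mathsf c(1).\tag{2.3}$$

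At stage $0$ the messages on $\mathbb T$ are continuous local functions of the data. Hence $H([M_n]\mid X_n)=o(n)$ by Fano's inequality. Let $z_v$ be the $p$-average of the product of all functions observed at $v$. Then $\prod_vz_v$ is a probability density with respect to the null law, whence $D(X_n)\ge\mathbb E\sum_v\ln z_v$. Thus, with the hint included in $z_1$,
$$\mathsf c(0)\ge\mathbb E\Lambda(z_1).\tag{2.4}$$

Now take a model of stage $s>0$ and a quantiser, and pass to a subsequence that attains the lower limit. Proposition 2.5 provides $X_n^+=(X_n,U_n)$. By Proposition 2.4(3) and a diagonal argument there are messages $M_n'$ such that $(X_n^+,M_n,M_n')$ converges to $(X^+,\mu^s,\mu^{s-\delta})$. Write $X_n^+=(X_n',\Psi_n)$, where $\Psi_n$ comprises the weight functions of mark $s$. Then $(X_n',M_n')$ is a model of stage $s-\delta$.

Let $\varepsilon>0$. The other direction of Proposition 2.4(3) shows that, for any sufficiently fine quantiser $[\,\cdot\,]'$, an arbitrarily large fraction of the entries of $[M_n]$ can be predicted from $X_n^+$ and $[M_n']'$. By Fano's inequality we may assume that $H([M_n]\mid X_n^+,[M_n']')\le\varepsilon n$. Conditioning on more information increases relative entropy, so
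$$\begin{aligned}D(X_n',[M_n']')+D(\Psi_n\mid X_n',[M_n']')&=D(X_n^+,[M_n']')\\&\le D(X_n^+,[M_n])+\varepsilon n\\&\le D(X_n,[M_n])+D(U_n\mid X_n,M_n)+\varepsilon n.\end{aligned}$$

For any messages, $\psi\mapsto z(\psi U)/z(U)$ is a probability density with respect to $P$. Test $\Psi_n$ against the product of these densities, computed from $[M_n']'$. For a fine quantiser this gives
$$\liminf\frac1nD(\Psi_n\mid X_n',[M_n']')\ge\frac{\delta d}k\,\mathbb E^*\ln\frac{z(\psi U)}{z(U)}-\varepsilon.$$
Since $\mathbb E^*\ln z(\psi)=\mathbb E\Lambda(z_2)$ and $\mathbb E^*\ln z(U)=k\,\mathbb E\Lambda(z_3)$, we conclude that
$$\mathsf c(s)\ge\mathsf c(s-\delta)+\delta\Big(\frac dk\,\mathbb E\Lambda(z_2)-d\,\mathbb E\Lambda(z_3)\Big)-o(\delta).$$
Sum over $s$, apply (2.3) and (2.4), and let $\delta\to0$. ∎

## 3. The fixed point problem on trees

*In this section we prove Proposition 2.2.*

Since $\mathcal G_t\pi_0\succeq\mathcal G\pi_0=\pi_0$, the iterates $\mathcal G_t^i\pi_0$ increase to a fixed point $\pi_t$ of $\mathcal G_t$. Moreover, $\pi_t$ increases with $t$.

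**Lemma 3.1.** *We have $\mathcal B_t(\pi_t)\ge\mathcal B(\pi_0)$.*

*Proof.* For experiments $\rho,\hat\rho$ on one spin, $J(\rho,\hat\rho)=\iint\Lambda(\langle\nu\hat\nu\rangle)\,d\rho\,d\hat\rho$ is the mutual information between the two outcomes. Extend $J$ bilinearly. If $\rho\preceq\rho'$ and $\hat\rho\preceq\hat\rho'$, the chain rule gives
$$J(\rho'-\rho,\hat\rho'-\hat\rho)=I(\nu';\hat\nu'\mid\nu,\hat\nu)\ge0.\tag{3.1}$$
Regard (1.2) as a function $\mathcal B_t(\rho,\hat\rho)$ of the laws of the $\nu_j$ and of the $\hat\nu_j$. Put $\rho_i=\mathcal G_t^i\pi_0$ and $\hat\rho_i=\hat{\mathcal F}\rho_i$.

First move $\rho$ linearly from $\rho_i$ to $\rho_{i+1}$, keeping $\hat\rho_i$ fixed. As a function of the law of $\nu_1$ alone, $\mathbb E\Lambda(z_2)$ equals $J(\,\cdot\,,\hat{\mathcal F}\rho)$ plus a constant. So the derivative is $d\,J(\rho_{i+1}-\rho_i,\hat{\mathcal F}\rho-\hat\rho_i)$. Next move $\hat\rho$ from $\hat\rho_i$ to $\hat\rho_{i+1}$, keeping $\rho_{i+1}$ fixed. Now the derivative is $d\,J(\mathcal F_t\hat\rho-\rho_{i+1},\hat\rho_{i+1}-\hat\rho_i)$.

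Both derivatives are non-negative by (3.1). By continuity, $\mathcal B_t(\pi_t)\ge\mathcal B_t(\pi_0)$. Jensen's inequality gives $\mathcal B_t(\pi_0)\ge\mathcal B(\pi_0)$. ∎

**Lemma 3.2.** *If $t\mapsto q(\pi_t)$ is differentiable at $t$, then $\pi_t$ is stable.*

*Proof.* Fix $r$. We have $\pi_{t+\varepsilon}\succeq\mathcal G_{t+\varepsilon}^{r+1}\pi_t$. The latter law arises from the tree of depth $r+1$ for $\pi_t$ if each inner variable without a hint receives one with probability $\varepsilon/(1-t)$.

A single new hint at $u$ changes the posterior of the root in mean square by at least $c\|\mathrm{Cov}(\sigma_o,\sigma_u)\|^2\ge c'\kappa(o,u)^2$. The coefficient $\kappa(o,u)$ is independent of whether $u$ had a hint. Because $\pi_t$ is a fixed point, its second moments over the variables of depth $j$ add up to $\chi_j$. Hence (1.3) yields
$$q(\pi_{t+\varepsilon})-q(\pi_t)\ge c'\varepsilon\sum_{j=1}^r\chi_j-O_r(\varepsilon^2).$$
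As $c'$ does not depend on $r$, it follows that $\sum_j\chi_j<\infty$. ∎

A monotone function is differentiable almost everywhere, so Proposition 2.2 follows.

## 4. Belief Propagation on random trees

*In this section we prove Proposition 2.4 and collect the estimates needed for Proposition 2.5. All probabilities refer to the planted model on $\mathbb T$.*

### 4.1. Construction of the messages

For each edge $v\to a$ perform the experiment $\pi$ on $\sigma_v$. Let $\mu^{(r)}$ be the result of $r$ iterations of (2.2) from these seeds.

Fix an edge. Condition on the spins of its branch up to depth $r$ and on the data above depth $r$. The seeds at depth $r$ are then independent. Resampling the seed at $u$ changes the output by at most $C\kappa(o,u)$. This coefficient vanishes if the path contains a surrogate, and otherwise it has the law from Section 2.1. By the Efron–Stein inequality the conditional variance of the output is at most $C\chi_r$.

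For $r'>r$ the inputs that the computation of $\mu^{(r')}$ feeds in at depth $r$ have the same conditional law as the seeds. Thus $\mu^{(r)}$ and $\mu^{(r')}$ have the same conditional mean, and they differ by at most $C\chi_r$ in mean square. Let $\mu^s$ be the $L^2$-limit. It solves (2.2) and satisfies the first sentence of Proposition 2.4(1). The same comparison shows that it is the *only* solution that does so.

Given the data in a ball and the messages entering it, the spins of the ball follow the Markov law defined by $\mu^s$. As the ball grows, these $\sigma$-algebras increase to the one generated by $(X^s,\mu^s)$. This proves part (1). For part (2), run the same iteration on $G_n$ and let $r$ grow slowly with $n$.

### 4.2. Contraction

Fix $s>0$ and write $\mu=\mu^s$. Let $T_s$, $T_{s-\delta}$ and $T_+$ be the analogues of $\mathcal G_t$ for the data $X^s$, $X^{s-\delta}$ and $X^+$. Let $T_{++}$ be the operator for $X^+$ with an additional $\eta$-hint at every variable.

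**Lemma 4.1.** *There are $r_0$ and $\gamma>0$ such that the following holds for small $\delta,\eta$ and all $s$. If $T$ is one of these four operators, and if $\pi\preceq\rho\preceq\rho'$ are supported on $\mathcal L^\circ$ with $q(\rho')\le q(\pi)+\gamma$, then*
$$q(T^{r_0}\rho')-q(T^{r_0}\rho)\le\tfrac12\big(q(\rho')-q(\rho)\big).$$

*Proof.* On the tree of depth $r_0$, upgrade the leaves from $\rho$ to $\rho'$ one at a time. The posterior at the root is a martingale. Its increment at leaf $u$ is at most $C\kappa(o,u)\|\nu_u'-\nu_u\|$, and the two factors are independent given $\sigma_u$. By (1.3) the left-hand side is thus at most
$$C\big(q(\rho')-q(\rho)\big)\sum_u\mathbb E\kappa(o,u)^2,$$
with $C$ independent of $r_0$. By continuity the sum is at most $\chi_{r_0}+o(1)$ as $\gamma,\delta,\eta\to0$, uniformly in $s$. Choose $r_0$ with $C\chi_{r_0}<1/4$. ∎

The iterates $T_+^r\pi$ and $T_{++}^r\pi$ increase to fixed points $\pi_+\preceq\pi_{++}$. For either operator, Lemma 4.1 shows inductively that the numbers $e_i=q(T^{ir_0}\pi)-q(\pi)$ satisfy $e_{i+1}\le e_i/2+e_1$. Here $e_1$ is small if $\delta,\eta$ are. Hence $\pi_+\to\pi$ as $\delta\to0$, uniformly in $s$. We can also *fix* $\eta>0$ such that $q(\pi_{++})\le q(\pi)+\gamma$ for all small $\delta$. Another application of the lemma gives
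$$T_s^r\pi_+\to\pi,\qquad T_{s-\delta}^r\pi_+\to\pi,\qquad T_+^r\pi_{++}\to\pi_+\qquad(r\to\infty).\tag{4.1}$$

*Proof of Proposition 2.4(3).* Iterate (2.2) with the data $X^+$, starting from $\mu$. This is a martingale. Its limit $\mu^+_{v\to a}$ has law $\pi_+$, and it represents the posterior of $\sigma_v$ given the data $X^+$ in the branch and the messages $\mu$ in the branch that point towards $a$.

Now iterate with the data $X^{s-\delta}$, starting from $\mu^+$. After $r$ steps we obtain the posterior given $X^{s-\delta}$ above depth $r$ and all of the previous information below it. This is a reverse martingale. By (4.1) its limit has law $\pi$, so by uniqueness it is $\mu^{s-\delta}$. In the same way, iterating with $X^s$ from $\mu^+$ gives back $\mu$.

Finally, iterate with $X^+$, starting from $\mu^{s-\delta}$. The iterates are conditional expectations of $\mu^+$, and their laws $T_+^r\pi$ tend to $\pi_+$. By (1.3) they converge to $\mu^+$ in $L^2$. Composing these approximations proves the assertion. ∎

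Let $\mathfrak A$ be the $\sigma$-algebra generated by $(X^s,\mu)$. Let $b^0$ and $b^+$ be the belief systems of $\mu$ and $\mu^+$. They describe the law of $\sigma$ given $\mathfrak A$ and given $(\mathfrak A,U)$, respectively.

**Lemma 4.2.** *Fix a constraint $a$ and let $A_0$ be a ball around it. Let $\mathcal H_r$ consist of $\eta$-hints at all variables on the boundary of $B_r(a)$ or beyond. Then*
$$\lim_{r\to\infty}H(\sigma_{A_0}\mid\mathfrak A,U,\mathcal H_r)=H(\sigma_{A_0}\mid\mathfrak A,U).$$

*Proof.* Let $r_1$ be the radius of $A_0$. With the hints, the messages that enter $A_0$ refine $\mu^+$ and have law $T_+^{r-r_1}\pi_{++}$. By (4.1) and (1.3) they converge to $\mu^+$. ∎

### 4.3. Influence along paths

A *block* is a path between two variables that contains $L$ constraints. For a block $Q$ let $\kappa_b(Q)$ be the coefficient of its endpoints under the belief system $b$. Put $\omega(Q)=\kappa_{b^0}(Q)+\zeta$. By stability we can fix a large $L$ and then a small $\zeta>0$ such that at every stage
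$$\omega(Q)^2\le\frac1{16}\qquad\text{and}\qquad\Delta^L\,\mathbb E\,\omega(Q)^2\le\frac{(\min p)^2}{16}.\tag{4.2}$$

Let $a,u$ be constraints at distance $r$. Starting next to $a$, cut $\lfloor(r-1)/L\rfloor$ consecutive blocks from the path between them. Let $\omega(a,u)$ be the product of their weights, and let $W_r(a)=\sum_u\omega(a,u)^2$, the sum being over all $u$ at distance $r$.

**Lemma 4.3.** *We have $\mathbb P[W_r(a)\ge8^{-r/L}]\le C\,\Gamma^{-2r}$.*

*Proof.* Fix an integer $g$ and expand $W_r(a)^g$ as a sum over $g$-tuples of paths. At level $i$, group the paths that coincide up to the end of their $i$th block. These partitions get finer as $i$ increases, so they change at fewer than $g$ levels. There are at most $C_gr^g$ possible sequences of partitions. The levels with a change, and the ends of the paths, contribute a factor $C_g$.

Consider the distinct blocks at all other levels. The weight of such a block depends only on the data in its interior and on the messages that enter the interior from the side. The corresponding branches contain no other block of the tuple. Hence these weights are independent given the spins at the endpoints of the blocks. This conditioning increases each expectation by a factor of at most $(\min p)^{-2}$.

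By (4.2), a class of $j$ paths contributes at most $16^{-j}$ per level, after summing over the $\Delta^L$ choices of its block. Therefore $\mathbb EW_r(a)^g\le C_gr^g16^{-gr/L}$. Apply Markov's inequality with $g$ large. ∎

**Lemma 4.4.** *For every $\lambda>0$ the following holds if $\delta$ is small. For every path with constraints $a_1,\dots,a_r$,*
$$\mathbb E\exp\Big(\lambda\sum_i\|b^+_{a_i}-b^0_{a_i}\|\Big)\le2^r.$$

*Proof.* Let $A$ be the region formed by the path, and assign each of its variables to one constraint $a_i$ that contains it. Then $b_A^+\propto b_A^0\prod_ig_i(\sigma_{\partial a_i})$. Here $g_i$ is the product of the new surrogate at $a_i$, if there is one, and the ratios of the new and old normalised messages that enter $A$ at the variables assigned to $a_i$.

The numbers $\xi_i=\|\ln g_i\|$ are bounded, and they are independent given $\sigma_A$. Their conditional means tend to $0$ with $\delta$, by (1.3) and because $\pi_+\to\pi$. Insert the $g_i$ one at a time. All intermediate beliefs are bounded below, so inserting $g_i$ changes the belief at $a_j$ by at most $C\xi_ie^{-c|i-j|}$. Hence the sum in the exponent is at most $C\sum_i\xi_i$, and the claim follows. ∎

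## 5. Marginal analysis

*In this section we prove Proposition 2.5.*

We draw the surrogates one by one from the current beliefs, and we update the beliefs by Bayes' rule up to a large distance. The danger is that the truncation errors feed back and destroy stability. To prevent this we work in sparse rounds, and we block any step that could move distant beliefs too far. After each round we show that the state is still exact in the limit.

### 5.1. Information of product form

The following lemma compares arbitrarily dependent information with independent hints.

**Lemma 5.1.** *Let $\sigma$ have a law $\mathsf Q$ of full support on $\Omega^V$, and let $V_0,V_1\subset V$. Suppose that its law given a random variable $Y$ is proportional to $\mathsf Q(\sigma)\prod_{v\in V_1}f_v^Y(\sigma_v)$, where $\langle f_v^Y\rangle=1$ and $f_v^Y\ge1-\eta$. If $\mathcal H$ consists of $\eta$-hints at the variables of $V_1$, then $H(\sigma_{V_0}\mid Y)\ge H(\sigma_{V_0}\mid\mathcal H)$.*

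*Proof.* Each $f_v^Y$ is a convex combination of the functions $h_{\eta,y}$. For $y\in\Omega^{V_1}$ put $h_y=\prod_vh_{\eta,y_v}(\sigma_v)$. Then the density of the posterior with respect to $\mathsf Q$ has the form $\sum_y\alpha_Y(y)h_y$ with $\alpha_Y\ge0$. Averaging over $Y$ gives
$$\sum_y\mathbb E[\alpha_Y(y)]\,h_y=1=\sum_yp^{\otimes V_1}(y)\,h_y.$$
The $h_y$ are linearly independent, so $\mathbb E\alpha_Y=p^{\otimes V_1}$.

Thus the posterior given $Y$ is a mixture of the posteriors given $\mathcal H=y$, with weights $\alpha_Y(y)\mathbb E_{\mathsf Q}h_y$. These weights average to $\mathbb P[\mathcal H=y]$. The claim follows from the concavity of entropy. ∎

### 5.2. The sampler

Let $\ell$ be large and $N=\Gamma^{2\ell^2}$. Colour the constraints independently and uniformly with $N$ colours. Let $S_j$ be the set of constraints of mark $s$ and colour $j$ that have no other constraint of colour $j$ within distance $\ell^2$. Round $j$ deals with $S_j$.

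The initial beliefs are computed from $(X_n,M_n)$. Before each round we *repair* the current labels $\tilde b$ as follows. Let $b_v=\tilde b_v$ if $\tilde b_v\ge c_0/2$, and let $b_v$ be uniform otherwise. Let
$$b_a=\tilde b_a+\bigotimes_{v\in\partial a}b_v-\bigotimes_{v\in\partial a}(\text{$v$-marginal of }\tilde b_a)$$
if this is at least $c_0/2$ everywhere, and let $b_a=\bigotimes_vb_v$ otherwise. The result is a belief system bounded below by $c_1=(c_0/2)^k$. If $\tilde b$ converges locally to a belief system bounded below by $c_0$, then $b$ has the same limit. We keep the repaired initial beliefs as labels and call them $b^0$ as well.

Fix a range $R>\ell^2$. During a round, for $\ell<r\le R+1$, let $M_{a,r}$ be the sum of the changes of $b_a$ caused so far by constraints at distance $r$ from $a$. Let $\theta<1$ be a constant to be chosen below. Go through the constraints $u\in S_j$ in any fixed order.

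**SM1.** Skip $u$ if $B_{2R+4}(u)$ contains a cycle. Also skip $u$ if some $a$ at distance $r\in(\ell,R+1]$ from $u$ has $\|M_{a,r}\|>\theta^r$.

**SM2.** Otherwise *serve* $u$: draw $U_u$ with density $\sum_xb_u(x)U_u(x)$ with respect to its null law.

**SM3.** Replace the beliefs in $B_R(u)$ by the marginals of the law proportional to $b_{B_R(u)}U_u$.

**SM4.** If $a$ has distance $R+1$ from $u$ and $v$ is its variable in $B_R(u)$, add $(b_v^{\rm new}-b_v^{\rm old})\otimes\bigotimes_{w\in\partial a\setminus v}b_w$ to $b_a$.

These steps preserve the consistency of the marginals, and all increments have conditional mean zero. The increment of $b_a$ is at most $C\kappa_b(a,u)$, where $\kappa_b(a,u)$ is the coefficient of the first and last variable on the path from $a$ to $u$.

Step SM3 multiplies beliefs by factors no smaller than a constant $c_2$. Choose $\theta\in[2^{-1/(2L)},1)$ so that the coefficient across one constraint is at most $\theta$ whenever the beliefs are at least $c_1c_2/2$. As long as this lower bound holds, SM1 ensures that $\|M_{a,r}\|\le C\theta^r$. At most one member of $S_j$ lies within distance $\ell$ of $a$. Hence
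$$\text{apart from at most one such nearby update, $b_a$ changes by at most $C\theta^\ell$ during the round.}\tag{5.1}$$
For large $\ell$ this maintains the lower bound $c_1c_2/2$, by induction on the steps.

### 5.3. Analysis of one round

A *state* is an invariant labelling of $\mathbb T$ that includes $(X^s,\mu)$, the colours, a set of served constraints with their surrogates, and a belief system $b$. It may include further labels. Let $\mathfrak B$ be the $\sigma$-algebra that it generates. To *complete* the state, draw $\sigma$ from the Markov law of $b$ and perform the surrogate experiment on all unserved constraints of mark $s$. The state is *faithful* if its completion has two properties.

**FA1.** The tuple $(X^s,\mu,\sigma,U)$ has the planted law and is independent of the colours.

**FA2.** Given $\mathfrak B$ and $U$, the spins follow the Markov law of $b^+$.

The initial state is faithful. In a faithful state,
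$$b_a=\mathbb E[b_a^+\mid\mathfrak B]\ge c_0.\tag{5.2}$$

**Lemma 5.2.** *Let $\delta$ be small and $\ell$ large. Suppose that the labels before round $j$ converge to a faithful state. If $R$ tends to infinity slowly enough with $n$, then along a subsequence the labels after round $j$ converge to a faithful state. In the limit the fraction of constraints skipped in this round is $o_\ell(1)/N$, uniformly in $j$.*

*Proof.* Write $b$ for the beliefs at the start of the round and $b'$ for those at the end. We keep all old labels. In Steps 1–3 we let $n\to\infty$ with $R$ fixed, and the bounds are uniform in $R$.

*Step 1: bounding the increments.* By uniform continuity there is $\varepsilon_0>0$ such that a block has coefficient at most $\omega(Q)$ whenever its current beliefs are within $\varepsilon_0$ of $b^0$. Any other block has coefficient at most $1\le\omega(Q)/\zeta$. Choose $\varepsilon>0$ with $\zeta^{-4\varepsilon L}\le2$.

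Call the pair $(a,r)$ *good* if $W_r(a)<8^{-r/L}$ and if $\sum_{a'}\|b_{a'}-b^0_{a'}\|<\varepsilon\varepsilon_0r/2$ along the interior of every path from $a$ to a constraint at distance $r$. The exponential in Lemma 4.4 is convex in $b^+$. By (5.2) and Jensen's inequality, that lemma therefore holds in the limit with $b$ in place of $b^+$, even conditionally on the colours.

Apply it with $\lambda$ so large that $2\Gamma e^{-\lambda\varepsilon\varepsilon_0/2}\le\Gamma^{-2}$. This restricts $\delta$, but in a way that does not depend on $\ell$ or $j$. Together with Lemma 4.3 we obtain, in the limit,
$$\mathbb P[(a,r)\text{ is not good}\mid\text{colours}]\le C\Gamma^{-2r}.\tag{5.3}$$
The failure event is closed and local, so the bound transfers to $G_n$ as $n\to\infty$.

Suppose that $(a,r)$ is good, and consider the turn of $u\in S_j$ at distance $r$ from $a$. At most $\varepsilon r$ interior constraints of the path started more than $\varepsilon_0/2$ away from $b^0$. By the separation of $S_j$, at most $(2\ell+1)r/(\ell^2-2\ell)\le\varepsilon r$ of them lie within distance $\ell$ of $S_j\setminus\{u\}$. By (5.1) all the others are still within $\varepsilon_0$ of $b^0$.

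So the increment of $b_a$ is at most $w(a,u)=C\zeta^{-2\varepsilon r}\omega(a,u)$. This number is determined at the start of the round, and
$$\sum_{u:\,\mathrm{dist}(a,u)=r}w(a,u)^2\le C\,4^{-r/L}.\tag{5.4}$$

*Step 2: few constraints are skipped.* For a good pair, (5.4) and the maximal form of Azuma's inequality show that $\|M_{a,r}\|$ ever exceeds $\theta^r$ with probability at most $C\exp(-c2^{r/L})$. By (5.3) the fraction of constraints skipped is asymptotically at most
$$\frac CN\sum_{r>\ell}\Gamma^r\big(\Gamma^{-2r}+\exp(-c2^{r/L})\big)=\frac{o_\ell(1)}N.$$

*Step 3: the truncation is harmless.* Fix a region $A$ near the random root. Call a step *marginal* if it affects $A$ but $A\not\subset B_R(u)$. Such steps come from distance $R-O_A(1)$. By (5.3) and (5.4), the expected sum of the squares of their increments on $A$ tends to $0$ as $R\to\infty$.

The increments have conditional mean zero and the beliefs are bounded below. By Taylor's formula, the total effect of the marginal steps on any function of the beliefs in $A$ with bounded first and second derivatives thus tends to $0$ in $L^1$. We use this twice.

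First, integrate a continuous function of $(\sigma_A,U_A)$ against the completion of the current labels on $A$. Under non-marginal steps this integral is an exact martingale, by Bayes' rule.

Second, consider the function $\ln b_A-\sum_{u\in A\text{ served}}\ln U_u$, modulo sums of functions of single boundary spins. Non-marginal steps leave it unchanged. Indeed, an update from outside $A$ multiplies $b_A$ by a function of one boundary spin.

Now let $R$ grow slowly with $n$ and pass to a convergent subsequence. Let $\mathfrak B\subset\mathfrak B'$ be the $\sigma$-algebras of the old and the new state. The first observation shows that if we complete the new state and forget the new labels, we obtain the completion of the old state. This proves FA1. The second shows that almost surely, for every region $A$,
$$b_A'\propto b_A\prod_{u\in A\text{ served in round }j}U_u\prod_{v\in\text{boundary of }A}f_v(\sigma_v)\tag{5.5}$$
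with positive functions $f_v$, which we normalise so that $\langle f_v\rangle=1$.

*Step 4: no information enters from infinity.* Fix a constraint $a$, a ball $A_0$ around it and a large $r$. Let $A$ be the union of $B_r(a)$ and all balls $B_{\ell+1}(u)$, $u\in S_j$, that share a constraint with it. By the separation of $S_j$, no constraint of $A$ that contains a boundary variable lies within distance $\ell$ of $S_j$.

The function $f_v$ in (5.5) is determined by the old and new beliefs of the constraints of $A$ that contain $v$. Hence (5.1) gives $f_v\ge1-C\theta^\ell\ge1-\eta$.

By (5.5), the posterior of $\sigma_A$ given $(\mathfrak B',U_A)$ is proportional to its posterior given $(\mathfrak B,U_A)$ times $\prod_vf_v$. Apply Lemma 5.1 conditionally on $(\mathfrak B,U_A)$. Then enlarge the conditioning and use FA2 for the old state. We obtain
$$H(\sigma_{A_0}\mid\mathfrak B',U_A)\ge H(\sigma_{A_0}\mid\mathfrak B,U,\mathcal H_r)=H(\sigma_{A_0}\mid\mathfrak A,U,\mathcal H_r).$$
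Let $r\to\infty$. Martingale convergence and Lemma 4.2 give
$$H(\sigma_{A_0}\mid\mathfrak B',U)\ge H(\sigma_{A_0}\mid\mathfrak A,U).$$
Since $\mathfrak A\subset\mathfrak B'$, equality holds and the two posteriors agree. As $A_0$ was arbitrary, this is FA2. ∎

### 5.4. Proof of Proposition 2.5

Apply Lemma 5.2 to the $N$ rounds in turn. Then give each unserved constraint of mark $s$ an independent sample from the null law. In the limit only a fraction $o_\ell(1)$ of the constraints is of this kind, and everywhere else the output agrees with the completion. By FA1 the local law of the output thus tends to that of $(X^s,U,\mu)$ as $\ell\to\infty$.

Let $\varphi(b)=\int\Lambda\big(\sum_xb(x)U(x)\big)\,d\hat\pi^{\otimes k}(U)$. This function is non-negative, convex and Lipschitz. By conditioning on the colours and applying the chain rule,
$$D(U_n\mid X_n,M_n)\le\mathbb E\sum_{u\text{ served}}\varphi(b_u\text{ at the turn of }u).$$
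By (5.1) we may replace these beliefs by those at the start of the round, at a cost of $C\theta^\ell$ per term.

In the faithful state before round $j$, a constraint $u\in S_j$ is unserved. Dividing by the likelihood $U_u$ in FA2, we see that the posterior of $\sigma_{\partial u}$ given $\mathfrak B$ and all surrogates except $U_u$ is
$$b_u^\circ\propto\psi_u\prod_{v\in\partial u}p\mu^+_{v\to u}.$$
Thus $b_u=\mathbb E[b_u^\circ\mid\mathfrak B]$. Apply Jensen's inequality and sum over the rounds. For a constraint $u$ of mark $s$ this gives
$$\limsup\frac1nD(U_n\mid X_n,M_n)\le\frac{\delta d}k\,\mathbb E\varphi(b_u^\circ)+C\theta^\ell.$$
The messages in $b_u^\circ$ are outcomes of $\pi_+$, and $\pi_+\to\pi$ uniformly in $s$. Hence $\mathbb E\varphi(b_u^\circ)=\mathbb E^*\ln(z(\psi U)/z(\psi))+o_\delta(1)$. A diagonal sequence with $\ell\to\infty$ completes the proof. ∎

## 6. The random graph

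*In this section we prove Proposition 2.1 and the two corollaries.*

### 6.1. Proof of Proposition 2.1

Let $\mathbf G(n,m)$ have $n$ variables with $d$ clones each and $m\le dn/k$ constraints, whose $km$ slots are matched to distinct random clones. Call the unused clones *cavities*. The law of the graph does not depend on the planted assignment.

Let $n^*$ be the target size. *Pin* each variable, that is, observe a $1$-hint, with probability $1-e^{-\tau}$, where $\tau=(n^*)^{-1/2}$. Let $K(n,m)$ be the expected relative entropy of all observations. The pins change it by $o(n^*)$, and one constraint changes it by $O(1)$.

Fix a small $\varepsilon>0$. Put $m(n)=dn/k-\lceil\varepsilon^2n^*\rceil$ for $n=n^*,n^*-k,n^*-2k,\dots$, down to $\varepsilon n^*$. The fraction of clones that are cavities then lies between $c\varepsilon^2$ and $C\varepsilon$. By telescoping, it suffices to show that, uniformly in this range,
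$$K(n+k,m(n)+d)-K(n,m(n))\le k\max_{\mathcal G\pi=\pi}\mathcal B(\pi)+o_\varepsilon(1)+o(1).\tag{6.1}$$
Let $G=\mathbf G(n,m(n)-d(k-1))$. Let $\rho$ be the empirical distribution, over the cavities of $G$, of the posterior marginals divided by $p$.

**Lemma 6.1.** *For fixed $r$, the posterior of the spins at $r$ random cavities has expected total variation distance $o(1)$ from the product of its marginals.*

*Proof.* The pins reveal the spins at $Y$ independent uniform variables, where $Y$ is Poisson with mean $\tau n\to\infty$. Let $g(j)\in[0,\ln|\Omega|]$ be the expected conditional entropy of a uniformly random spin given the weight functions and $j$ such pins. For $r$ uniform variables, the expected relative entropy of the joint posterior from the product of its marginals equals $\sum_{i<r}\mathbb E[g(Y)-g(Y+i)]$. This is $o(1)$, because $Y$ and $Y+i$ are close in total variation. The cavities form a positive fraction of all clones, so Pinsker's inequality gives the claim. ∎

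**Lemma 6.2.** *For every continuous function $f_0$ on $\mathcal L$ we have $\mathbb E\big|\int f_0\,d\rho-\int f_0\,d(\mathcal G\rho)\big|\le o_\varepsilon(1)+o(1)$.*

*Proof.* Obtain $G'$ by adding $J$ new variables. Give each of them $d-1$ new constraints whose other slots occupy random cavities, and leave one clone of each free. By Lemma 6.1, given the old data, the posteriors of the new variables are asymptotically independent samples from $\mathcal G\rho$. The same lemma shows that the marginal at a further random cavity changes by $o(1)$. So the empirical distribution $\rho'$ of $G'$ is close to $\rho$.

Up to relabelling, $G'$ with its $J$ new cavities is a graph $\mathbf G(\cdot,\cdot)$ with $J$ uniformly chosen cavities, conditioned on one event. This event says that the chosen cavities belong to distinct variables whose other clones are matched to distinct constraints. It has probability $1-O_J(\varepsilon)-o(1)$.

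Hence the average of $f_0$ over the new variables is within $O(J^{-1/2})+O_J(\varepsilon)+o(1)$, in mean, of both $\int f_0\,d\rho'$ and $\int f_0\,d(\mathcal G\rho)$. Take $J$ large and then $\varepsilon$ small. ∎

Adding $d(k-1)$ constraints at random cavities of $G$ gives $\mathbf G(n,m(n))$. Alternatively, add $k$ new variables with $d$ new constraints each. Up to relabelling, this gives $\mathbf G(n+k,m(n)+d)$ conditioned on the clones of its last $k$ variables being matched to distinct constraints. That event has probability $1-O(\varepsilon)$. Any two ways of matching these $kd$ clones can be coupled by $O(1)$ switchings. So the conditioning changes the expected relative entropy by $O(\varepsilon)$.

Let $f_1,\dots,f_d$ be independent copies of $f$ from (1.1), formed with $\rho$. The new variables are pinned with probability $o(1)$. By the chain rule and Lemma 6.1, the left-hand side of (6.1) equals $k\,\mathbb E\mathcal B^\circ(\rho)+O(\varepsilon)+o(1)$, where
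$$\mathcal B^\circ(\rho)=\mathbb E\Lambda(\langle f_1\cdots f_d\rangle)-\frac{d(k-1)}k\,\mathbb E\Lambda(z_2).$$
If $\rho$ is an experiment, and in particular at a fixed point, then
$$\mathbb E\Lambda(\langle f_1\cdots f_d\rangle)=\mathbb E\Lambda(z_1)+d\,\mathbb E\Lambda(\langle f\rangle),\qquad\mathbb E\Lambda(z_2)=\mathbb E\Lambda(z_3)+\mathbb E\Lambda(\langle f\rangle).$$
Hence $\mathcal B^\circ=\mathcal B$ at fixed points. Both $\mathcal B^\circ$ and $\mathcal G$ are continuous on the compact space of distributions on $\mathcal L$. Therefore Lemma 6.2 implies (6.1). ∎

### 6.2. Proof of Corollaries 1.3 and 1.4

For Corollary 1.3, note that $\phi_G(\beta)-F(\beta)=\mathbb E_{\rm null}[\ln Z_G]/n$. In both the null and the planted model, $\ln Z_G$ is a function of $O(n)$ independent variables with bounded differences. Hence its deviations of order $n$ are exponentially unlikely.

Suppose that $\mathbb E_{\rm null}\ln Z_G\le-cn$. Then the event $\{\ln Z_G\ge-cn/2\}$ has null probability $e^{-\Omega(n)}$, while its planted probability is at least $1-e^{-cn/2}$. So $K(G)=\Omega(n)$. Together with Theorem 1.1 this proves (1).

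Conversely, suppose that $K(G)\ge cn$. Concentration in the planted model gives $\mathbb E_{\rm null}[Z_G\mathbf 1\{\ln Z_G<cn/2\}]\le e^{-\Omega(n)}$. By Markov's inequality, $Z_G\le e^{-\Omega(n)}$ with null probability $1-o(1)$. Hence $\mathbb E_{\rm null}\ln Z_G\le-\Omega(n)$.

Lowering $\beta$ replaces $\psi$ by a convex combination of $\psi$ and $1$. By data processing, $K^\star(\beta)$ is therefore non-decreasing. So it is positive for all $\beta>\beta_{\rm cond}$, and (2) follows from Theorem 1.1.

For small $\beta$, Dobrushin's uniqueness condition holds on all $(d,k)$-graphs. The probability that a clause is violated is then determined, up to a vanishing error, by a large neighbourhood with free boundary. On a tree this probability is $\upsilon e^{-\beta}/(1-(1-e^{-\beta})\upsilon)$, because each clause has uniform one-variable marginals. Integrating in $\beta$, we find that every limit of $\phi_{G_n}$ equals $F$ near $0$. If such a limit were analytic at every point of $(0,\beta_{\rm cond}]$, it would equal $F$ slightly beyond $\beta_{\rm cond}$. This contradicts (2) and proves (3).

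For Corollary 1.4, let $\Omega=\mathbb F_2$, let $p$ be the law of the noise, and let $\psi(x)=2\cdot\mathbf 1\{x_1+\dots+x_k=y\}$ with $y$ uniform. The planted observations form the syndrome of the noise. The equivocation equals the entropy of the noise given its syndrome, which is $nH(p)-I(G)$. Now apply Theorem 1.1. ∎

## References

[AB] D. Aldous, A. Bandyopadhyay: A survey of max-type recursive distributional equations. Ann. Appl. Probab. 15 (2005).

[ASS] M. Aizenman, R. Sims, S. Starr: Extended variational principle for the Sherrington–Kirkpatrick spin-glass model. Phys. Rev. B 68 (2003).

[BC] V. Bapst, A. Coja-Oghlan: The condensation phase transition in the regular $k$-SAT model. arXiv:1507.03512.

[Bi] G. Birkhoff: Extensions of Jentzsch's theorem. Trans. Amer. Math. Soc. 85 (1957).

[BLS] C. Bordenave, M. Lelarge, J. Salez: Matchings on infinite graphs. Probab. Theory Related Fields 157 (2013).

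[Bo] L. Bowen: Measure conjugacy invariants for actions of countable sofic groups. J. Amer. Math. Soc. 23 (2010).

[CC] Condensation and counting in random $k$-SAT. arXiv:2612.43793.

[CHLMPP] A. Coja-Oghlan, M. Hahn-Klimroth, P. Loick, N. Müller, K. Panagiotou, M. Pasch: Inference and mutual information on random factor graphs. arXiv:2007.07494.

[CKPZ] A. Coja-Oghlan, F. Krzakala, W. Perkins, L. Zdeborová: Information-theoretic thresholds from the cavity method. arXiv:1611.00814.

[CMX] H.-B. Chen, J.-C. Mourrat, J. Xia: Statistical inference of finite-rank tensors. Ann. H. Lebesgue 5 (2022).

[CP] A. Coja-Oghlan, W. Perkins: Spin systems on Bethe lattices. Comm. Math. Phys. 372 (2019).

[DM] T. Dominguez, J.-C. Mourrat: Mutual information for the sparse stochastic block model. Ann. Probab. 52 (2024); and Critical point representation of the mutual information in the sparse stochastic block model. Preprint (2024).

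[DMS] A. Dembo, A. Montanari, N. Sun: Factor models on locally tree-like graphs. arXiv:1110.4821.

[EMS] A. El Alaoui, A. Montanari, M. Sellke: Sampling from the Sherrington–Kirkpatrick Gibbs measure via algorithmic stochastic localization. Proc. FOCS (2022).

[FL] S. Franz, M. Leone: Replica bounds for optimization problems and diluted spin systems. J. Stat. Phys. 111 (2003).

[JM] S. Janson, E. Mossel: Robust reconstruction on trees is determined by the second eigenvalue. Ann. Probab. 32 (2004).

[KMRSZ] F. Krzakala, A. Montanari, F. Ricci-Tersenghi, G. Semerjian, L. Zdeborová: Gibbs states and the set of solutions of random constraint satisfaction problems. arXiv:cond-mat/0612365.

[KYMP] S. Kumar, A. Young, N. Macris, H. Pfister: Threshold saturation for spatially coupled LDPC and LDGM codes on BMS channels. IEEE Trans. Inform. Theory 60 (2014).

[MMRU] C. Méasson, A. Montanari, T. Richardson, R. Urbanke: The generalized area theorem and some of its consequences. IEEE Trans. Inform. Theory 55 (2009).

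[MRS] A. Montanari, F. Ricci-Tersenghi, G. Semerjian: Solving constraint satisfaction problems through belief propagation-guided decimation. Proc. Allerton (2007).

[NSZ] D. Nam, A. Sly, L. Zhang: Ising model on trees and factors of IID. arXiv:2012.09484.

[Pa] D. Panchenko: The Mézard–Parisi formula. arXiv:2610.39545.

[PP] K. Panagiotou, M. Pasch: Mutual information, information-theoretic thresholds and the condensation phenomenon at positive temperature. arXiv:2207.11002.

[YP] Q. Yu, Y. Polyanskiy: Ising model on locally tree-like graphs: uniqueness of solutions to cavity equations. IEEE Trans. Inform. Theory 70 (2024).
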